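# Free Windows: Prescribing the Top-$M$ Scores of Consecutive Cluster Counts in Binary Clustering Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a cluster tree with additive cluster qualities, the FOSC-X framework of Simpson and Campello finds the $M$ best flat clusterings with any prescribed number of clusters. Their scores form a table with one row per cluster count. We ask how far the shape of the tree constrains this table. A window of consecutive counts is *free* if every table with sorted rows on that window results from some choice of real qualities.

For every binary tree without noise and every $M$, we determine the length of the longest free window up to absolute multiplicative and additive constants. The answer is an index built from the splits that survive tree condensation, computable in $O(n\log n)$ time for $n$ leaves. For $M=1$, a perfectly balanced tree gives $\Theta(\sqrt{n\log n})$, while the minimum over binary trees is $\Theta(\sqrt n)$. Perfect balance is therefore not the most restrictive shape. The lower bound is constructive. The upper bound combines an exchange argument with a recent theorem of Dahia, Marciano and Souza on dense sets without large sumsets. The characterisation also holds for Stability and Excess of Mass when scores are prescribed up to a common additive constant.

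## 1 Introduction

A clustering hierarchy usually contains many flat clusterings. Optimisation-based extraction assigns a quality to each cluster and scores a flat clustering by the sum of its qualities [2, 3]. The FOSC-X framework [1] ranks the $M$ best solutions whose number of clusters lies in a window $[k_{\min},k_{\max}]$. Applied to each count separately, it produces a *score table*. The first column of this table is the familiar curve of best score against number of clusters.

Peaks, dips and near-ties in this table are naturally read as properties of the data. The entries are not independent, however. Two good clusterings can exchange their choices inside a subtree, and the resulting clusterings compete at other counts. Some tables are therefore excluded by the shape of the hierarchy, whatever quality measure is used. This leads to our question:

> *On how many consecutive cluster counts can the top-$M$ scores of a given hierarchy be completely arbitrary?*

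We denote this number by $\omega_M$. Elementary arguments say little about it. Any curve can be written along a root-to-leaf path, and all scores depend on only $n$ parameters. For a perfectly balanced binary tree, this places $\omega_1$ between $\log_2 n$ and $n$.

For binary hierarchies without noise, we obtain the following results.

- We define an index $\beta_M$ of the tree shape and prove that $\omega_M+1=\Theta(\beta_M+1)$, with constants independent of the tree and of $M$ (Theorem 1).
- We show that the answer is unchanged for Stability and Excess of Mass, if scores are prescribed up to a common additive constant (Proposition 8).
- We deduce that a perfectly balanced tree has $\omega_M+1=\Theta\big(\sqrt{(n/M)\log(n/M)}\big)$ for $M\le n/2$. For a tree of height $h$, the value of $\omega_1$ is $\Omega(\sqrt n)$ and $O(\sqrt{nh})$, and both orders are attained (Corollary 9).

Section 2 discusses earlier work and states the sumset theorem that we use. Section 3 illustrates the question. Section 4 states and proves the characterisation, and Section 5 transfers it to the standard quality measures. Sections 6 and 7 compute the index and evaluate it on several families of trees. Section 8 discusses limitations and open questions.

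## 2 Related Work

### 2.1 Optimisation-based cluster extraction

FOSC [2] finds an optimal flat clustering by dynamic programming and provides the extraction step of HDBSCAN* [3]. FOSC-X [1] adds ranking and cluster-count constraints. Cost-complexity pruning [5] penalises the count linearly, and so detects only points on the concave envelope of the score curve.

On a binary tree, fixed-count extraction amounts to finding a heaviest rooted subtree of a given size. This is the tree sparsity problem [6, 7], which is subquadratically equivalent to $(\min,+)$-convolution [7, 8]. These works compute scores from given qualities, whereas we ask which scores can occur. The hardness reduction of Backurs, Indyk and Schmidt [7] encodes arbitrary sequences along long paths. That idea underlies the simplest of our three constructions.

### 2.2 Structure of score curves

The closest structural result that we know is due to Zhou [9]. It shows that a $(\min,+)$-convolution of sequences of length at most $d+1$ is convex along every arithmetic progression whose difference is a multiple of $\operatorname{lcm}(1,\dots,d)$. In our setting, this constrains the best scores of a forest of small trees. It does not address a hierarchy in which large clusters can also be selected, or scores below the best.

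Exchanging parts of two solutions is a standard device in that literature. We use it on near-optimal solutions, where it produces sumsets of cluster counts.

### 2.3 Dense sets without large sumsets

For sets of integers, write $X+Y=\{x+y:x\in X,\ y\in Y\}$. We use the following case ($\gamma=1$, $\delta=1/2$) of Theorem 1.1 in the preprint of Dahia, Marciano and Souza [4].

**Sumset theorem [4].** *For every sufficiently large $s$, there is a set $A\subseteq\{1,\dots,s\}$ with $|A|\ge s/2$ that contains no sumset $X+Y$ with $X,Y\subseteq\mathbb N$ and $|X|,|Y|\ge4\log_2s$.*

This theorem builds on work of Green [10]. Together with a result of Hernández and Hetzel [11], it settles a conjecture of Kra, Moreira, Richter and Robertson [12].

## 3 Motivating Example

Consider the two binary trees with four leaves, and let $F(k)$ be the best score with $k$ clusters.

The first is the *caterpillar*, in which every split separates a single leaf. It has one clustering for each count, and each split can change the score by any amount. Every curve $F(1),\dots,F(4)$ is possible.

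The second is the *perfect* tree, in which all leaves have the same depth. Suppose that splitting the two children of the root changes the score by $w$ and $w'$, respectively. Then
$$F(3)=F(2)+\max(w,w'),\qquad F(4)=F(2)+w+w'.$$
Hence $2F(3)\ge F(2)+F(4)$, and no additive quality measure can produce a dip at three clusters.

This might suggest that height is the limiting factor, but a large perfect tree can do much better. Informally, it contains about $n/m$ disjoint clusters of size about $m$, each with a path of about $\log m$ nodes. Suitable qualities let each path serve its own part of a window of length $m$. The window can be filled while $(n/m)\log m\gtrsim m$, that is, up to $m\approx\sqrt{n\log n}$. The next section makes this precise and shows that no other use of the tree gains more than a constant factor.

## 4 Free Windows

We first fix the notation and state the characterisation. We then prove its lower and upper bounds in turn.

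### 4.1 Score tables

Let $\mathcal T$ be a rooted tree with $n\ge2$ leaves in which every internal node has exactly two children. The subtree rooted at $v$ is $\mathcal T_v$. The *size* $n(v)$ is its number of leaves, so it has $n(v)-1$ internal nodes. A node counts as its own ancestor, and two nodes are *disjoint* if neither is an ancestor of the other. The *side nodes* of $v$ are the siblings of its ancestors. The *top* of a connected set of nodes is its highest node.

A *clustering* is a set $z$ of nodes that meets every root-to-leaf path exactly once. It *selects* its members and *splits* their proper ancestors. It *reaches* a node if it selects or splits it. The split nodes form an ancestor-closed set $S$ of internal nodes, and every such set comes from exactly one clustering.

Given real qualities $q(v)$, the score of $z$ is $q(z)=\sum_{v\in z}q(v)$. The *gain* of a node $v$ with children $v',v''$ is $w(v)=q(v')+q(v'')-q(v)$. Then
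$$|z|=1+|S|,\qquad q(z)=q(\mathrm{root})+\sum_{v\in S}w(v).\tag{1}$$

A *window* $W$ is a set of consecutive integers, and its length is $|W|$. An *$M$-table* on $W$ consists of real numbers $a(k,1)\ge\dots\ge a(k,M)$ for each $k\in W$. Qualities $q$ *realise* the table if each $a(k,j)$ is the $j$-th largest score, counted with multiplicity, among the clusterings with $k$ clusters.

The window is *$M$-free* if every $M$-table on it can be realised. We write $\omega_M$ for the greatest length of an $M$-free window, or $0$ if there is none. Subwindows of a free window are free.

Adding $c$ to every quality adds $ck$ to row $k$. The definition would therefore be unchanged if only tables that are monotone in $k$ were required.

### 4.2 The skeleton index

Fix an integer $s\ge1$. A node is *large* if its size is at least $s$, and *small* otherwise. Within a set of nodes, a *fork* is a member with both children in the set, and a *tip* is a member with no child in the set.

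An *$s$-skeleton at $v$* is a connected set with top $v$ in which both children of every fork are large. A skeleton may thus branch only at splits that survive condensation with minimum cluster size $s$ [2, 3].

If a skeleton has at least two tips, the *anchor* of a tip is its lowest large ancestor. The paths to two tips separate at a fork, whose children are large. Anchors therefore belong to the skeleton, and anchors of different tips are disjoint.

Let $\pi_s(v)$ be the greatest number of nodes in an $s$-skeleton at $v$. Let $b_s(v)$ be the total size of the large side nodes of $v$. In particular, $b_1(v)$ is the feasibility bound $UB$ of FOSC-X. The *skeleton index* $\beta_M$ is the largest $s$ for which some node $v$ satisfies
$$\pi_s(v)\ge Ms\qquad\text{and}\qquad b_s(v)\ge(M-1)s,\tag{2}$$
or $0$ if there is no such $s$. Both $\pi_s(v)$ and $b_s(v)$ are non-increasing in $s$, so (2) persists when $s$ is decreased.

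**Theorem 1.** *There is an absolute constant $C$ such that, for every binary tree $\mathcal T$ and every $M\ge1$,*
$$\lfloor\beta_M/10\rfloor-1\ \le\ \omega_M\ \le\ C(\beta_M+1).$$

### 4.3 Lower bound

Each entry of the table will be controlled by its own node, called a marker. Other parts of the tree will shift the cluster count into the window.

#### 4.3.1 Markers

Suppose that some nodes are declared *neutral* and some others are declared *markers*. A clustering is *plain* if all its members are neutral. It is *$v$-marked* if it consists of the marker $v$ and neutral nodes.

**Lemma 2.** *A window $W$ is $M$-free if the following conditions hold.*

1. *No plain clustering has its count in $W$.*
2. *For each marker $v$, the $v$-marked clusterings attain exactly one count $\kappa(v)$ in $W$.*
3. *Each $k\in W$ equals $\kappa(v)$ for exactly $M$ markers.*

*Proof.* Take a table with entries in $[-R,R]$, where $R>0$. Distribute the entries of row $k$ among the markers with $\kappa(v)=k$, and let $a_v$ be the entry given to $v$.

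Give the neutral nodes the qualities $3R,6R,12R,\dots$, and let $\Lambda$ be their sum. Distinct sets of neutral nodes then have totals at least $3R$ apart. Let $\mu_v\ge0$ be the largest neutral total in a $v$-marked clustering with count $\kappa(v)$. Put $L=\Lambda+4R$. Set $q(v)=a_v-\mu_v-L$ for markers, and give every remaining node the quality $-2L$.

Consider the clusterings with count in $W$. For each marker $v$, exactly one $v$-marked clustering scores $a_v-L\ge-L-R$, and the others score at most $-L-2R$. A clustering that is not marked contains two markers or a node of quality $-2L$. It scores at most $\Lambda+2R-2L=-L-2R$.

The top-$M$ scores are therefore the prescribed entries minus $L$. Adding $Ln(v)/n$ to every $q(v)$ raises all scores by $L$. ∎

#### 4.3.2 Padding

**Lemma 3.** *Suppose that $\mathcal T_u$ has $N\ge g\ge1$ internal nodes. Then some ancestor-closed set of internal nodes of $\mathcal T_u$ can be partitioned into at least $N/(3g)$ connected blocks of exactly $g$ nodes.*

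*Proof.* We use induction on $N$. List the internal nodes in preorder, visiting a smaller child first. The first $g$ nodes form a block containing $u$. Let $u_1,u_2,\dots$ be the internal nodes outside this block whose parents lie in it, in the same order.

The nodes $u_1,\dots,u_{i-1}$ are listed between $u_i$ and its parent. They therefore lie in the subtree of the sibling of $u_i$, which was visited first. Since they are disjoint,
$$n(u_i)\ge n(u_1)+\dots+n(u_{i-1}).$$
Consequently, the nodes $u_i$ of size at most $g$ have total size at most $2g$. Discard their subtrees and apply induction to the others. This gives at least $1+(N-3g)/(3g)=N/(3g)$ blocks. ∎

We now prove the lower bound in Theorem 1. Put $g=\lfloor\beta_M/10\rfloor$ and $s=10g$. We may assume that $g\ge2$.

Our constructions share a common frame. We choose pairwise disjoint *work nodes* and *padding nodes*, with all padding nodes large. Let $z_0$ be the clustering that splits exactly their proper ancestors, and put $k_0=|z_0|$. The members of $z_0$ that are neither work nor padding nodes are declared neutral.

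Apply Lemma 3 to every padding node, obtaining $t$ blocks in total. Declare neutral the top of each block, and each node that lies in no block but has its parent in one. A clustering that uses only neutral nodes in the padding subtrees splits a union of blocks there. It can split any number $j\in\{0,\dots,t\}$ of blocks, which adds $jg$ to its count.

A padding node $u$ has at least $0.9\,n(u)$ internal nodes in its subtree. Hence
$$t\ \ge\ \frac3s\sum_{u\text{ padding}}n(u).\tag{3}$$

It remains to choose the work and padding nodes, and to place markers and neutral nodes in the work subtrees.

#### 4.3.3 Three constructions

Take a node $v_0$ satisfying (2), and an $s$-skeleton $P$ at $v_0$ with $|P|\ge10Mg$. Let $p$ be its number of tips. The nodes of $P$ with more than $p/2$ tips in their subtrees form a downward path $Q$ starting at $v_0$.

**Case 1: $|Q|\ge Mg$.** Use $v_0$ as the only work node, and its large side nodes as padding. By (2) and (3), $t\ge M-1$.

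Let the first $Mg$ nodes $v_0,\dots,v_{Mg-1}$ of $Q$ be the markers, and declare the siblings of $v_1,\dots,v_{Mg-1}$ neutral. There is no plain clustering, because a root-to-leaf path through $v_{Mg-1}$ contains no neutral node. The $v_i$-marked clusterings have counts
$$k_0+i+jg,\qquad 0\le j\le t.$$
Exactly one of these lies in $W=k_0+(M-1)g+\{0,\dots,g-1\}$, namely the one with $j=M-1-\lfloor i/g\rfloor$. Each count in $W$ receives $M$ markers, so Lemma 2 applies.

**Preparation for the other cases.** Suppose now that $|Q|<Mg$. Then $p\ge2$, and no tip lies in $Q$. Each component of $P\setminus Q$ contains at most $p/2$ tips. Its top is a child of a fork and is therefore large. The component thus contains the anchors of its tips.

Merge the components into at most three groups, each with at most $p/2$ tips. This is possible because, among four or more groups, the two with fewest tips have at most $p/2$ tips together. Let $G$ be the union of the group with the most nodes, so that $|G|>3Mg$.

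As padding, use the large side nodes of $v_0$ and the anchors of the tips outside $G$. These nodes are pairwise disjoint, and disjoint from all nodes of $G$. By (2) and (3),
$$t\ge3(M-1+p/2)\ge2M+p/2.\tag{4}$$

**Case 2: at least $2Mg$ nodes of $G$ have size greater than $g$.** Choose a set $B$ of exactly $2Mg$ such nodes that is closed under taking ancestors within $G$. The work nodes are the tops of its components. The set $B$ has at most $p/2$ tips.

Divide $B$ into downward paths, called segments, by cutting both edges below each of its forks. Choose every segment that starts at a work node. At each fork, also choose a longer one of the two segments that start at its children. The chosen segments contain at least $|B|/2=Mg$ nodes. Number these nodes $1,2,\dots$, segment by segment, moving upwards within each segment.

For each tip $x$ of $B$, we will choose an ancestor-closed set of between $1$ and $g$ internal nodes of $\mathcal T_x$. Let $D$ be the union of $B$ with these sets, and put $d(v)=|D\cap\mathcal T_v|$. We claim that the sets can be chosen so that $d(v)$ is congruent modulo $g$ to the number of $v$, for every numbered node $v$.

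Indeed, $d$ increases by one at each upward step in a segment, and $d(v)=1+d(v')+d(v'')$ at a fork. Assign the required residues from the work nodes downwards. At a fork, the numbering prescribes the residues on the chosen segment, and the fork equation determines those on the other segment. Any residue required at a tip $x$ can be supplied, since $\mathcal T_x$ has at least $g$ internal nodes. This proves the claim. Moreover, (4) gives
$$1\le d(v)\le2Mg+gp/2\le tg\qquad(v\in B).$$

Declare neutral the nodes outside $D$ whose parents lie in $D$. The markers are the nodes whose number is at most $Mg$ and is not divisible by $g$.

Within the work subtrees, a plain clustering splits exactly $D$, and a $v$-marked clustering splits exactly $D\setminus\mathcal T_v$. With $k_1=k_0+|D|$, their counts are respectively
$$k_1+jg\qquad\text{and}\qquad k_1-d(v)+jg,\qquad 0\le j\le t.$$
The window $W=k_1+\{1,\dots,g-1\}$ contains no count of the first kind. For each marker, it contains exactly one of the second kind, with $j=\lceil d(v)/g\rceil$. Each non-zero residue has $M$ markers, so Lemma 2 applies.

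**Case 3: more than $Mg$ nodes of $G$ have size at most $g$.** None of these nodes is a fork of $P$. They therefore form downward paths that end at distinct tips, each with at most $g$ nodes. Number them $1,2,\dots$, path by path, moving downwards within each path.

Consider one path $c_0,\dots,c_{\ell-1}$, and let $y$ be the anchor of its tip. Let $e\in\{1,\dots,g\}$ be congruent modulo $g$ to the number of $c_0$. The internal nodes of $\mathcal T_y$ outside $\mathcal T_{c_0}$ form a connected set of $n(y)-n(c_0)\ge9g$ nodes. Choose a connected subset $E$ of exactly $e$ nodes that contains the parent of $c_0$, and use its top $u$ as a work node.

Declare neutral the node $u$, the siblings of $c_1,\dots,c_{\ell-1}$, and every node outside $E\cup\{c_0\}$ whose parent lies in $E$. Do this for every path. The markers are again the nodes whose number is at most $Mg$ and is not divisible by $g$.

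The only neutral node on a root-to-leaf path through $c_{\ell-1}$ is $u$. A plain clustering therefore selects all work nodes. A $c_i$-marked clustering splits exactly $E\cup\{c_0,\dots,c_{i-1}\}$ within $\mathcal T_u$ and selects the other work nodes. The respective counts are
$$k_0+jg\qquad\text{and}\qquad k_0+e+i+jg,\qquad0\le j\le t.$$
Here $1\le e+i<2g$, and $e+i$ is congruent to the number of $c_i$. Since $t\ge1$, Lemma 2 applies to $W=k_0+g+\{1,\dots,g-1\}$.

One of the three cases always holds, and each gives a free window of length at least $g-1$. This proves the lower bound. ∎

### 4.4 Upper bound

Suppose that a window $W$ of length $3s$ is $M$-free, where $s$ exceeds a sufficiently large absolute constant. Large and small now refer to this value of $s$. We will show that realising one particular table forces $\beta_M\ge\lfloor s/1024\rfloor$.

#### 4.4.1 The test table

Take $A$ from the sumset theorem, and put $r=\lceil4\log_2s\rceil\le5\log_2s$. Then
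$$X+Y\not\subseteq A\quad\text{for all finite }X,Y\subseteq\mathbb Z\text{ with }|X|,|Y|\ge r+1.\tag{5}$$
Otherwise, translate $X$ and $Y$ in opposite directions until $\min X=1$. The elements of $Y$ are then non-negative, and deleting $0$ from $Y$ contradicts the theorem. Property (5) is invariant under translation, so we may move $A$ into the middle third of $W$.

Put $\varepsilon=1/n$. Fill the rows indexed by $A$ with $M|A|$ numbers from $[1,1+\varepsilon]$ that are linearly independent over $\mathbb Q$. Fill the other rows with zeros, and let $q$ realise this table. We will use two consequences repeatedly.

- Every clustering with count in $W$ scores at most $1+\varepsilon$.
- If such a clustering has a positive score, its count lies in $A$.

Let $\mathcal H$ be the set of $M|A|$ clusterings that supply the rows indexed by $A$. A node is *used* if some member of $\mathcal H$ selects it, and *reached* if some member reaches it. It is a *switch* if one member selects it and another splits it.

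Let $\sigma(v)$ be the number of switches in $\mathcal T_v$, and put $\Sigma=\sigma(\mathrm{root})$. For a set $U$ of disjoint nodes, write $\sigma(U)=\sum_{v\in U}\sigma(v)$. Every node with $\sigma(v)>0$ is reached.

**Lemma 4.** $\Sigma\ge M|A|-1$.

*Proof.* For an internal node $v$, let $\chi_v\in\{0,1\}^{\mathcal H}$ indicate the members that split $v$. Suppose that $v$ is not a switch. If no member splits it, then $\chi_v=0$. Otherwise no member selects it, so $\chi_v$ equals the vector of its parent, or the all-ones vector $\mathbf 1$ if $v$ is the root.

By (1), the vector of scores of $\mathcal H$ therefore lies in the real span of $\mathbf 1$ and the vectors of the switches. If $\Sigma+1<|\mathcal H|$, some non-zero rational vector is orthogonal to all of these. This contradicts the linear independence of the scores over $\mathbb Q$. ∎

#### 4.4.2 Exchanges within small clusters

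For a reached small node $v$, let $\mathcal Y_v$ be the set of clusterings of $\mathcal T_v$ that consist of used nodes. Let $X_v$ be the set of their counts. For a set $U$ of disjoint reached small nodes, let $X(U)$ be the sumset of the sets $X_v$ with $v\in U$, where $X(\emptyset)=\{0\}$.

**Lemma 5.** *Let $U$ be a set of disjoint small nodes, all reached by the same $z\in\mathcal H$. Let $x$ be the number of clusters of $z$ outside their subtrees. Then:*

*(a) $|X(U)|\ge\sigma(U)+1$;*

*(b) $x+X(U)\subseteq A$;*

*(c) $U$ cannot be divided into two parts $U_1,U_2$ with $\sigma(U_1),\sigma(U_2)\ge r$.*

*Proof.* Suppose first that two members of $\mathcal H$ reach a small node $v$. Replace the part of the first inside $\mathcal T_v$ by that of the second. The count changes by less than $s$ and so stays in $W$. The score therefore rises by at most $\varepsilon$. By symmetry, the scores of the two parts differ by at most $\varepsilon$.

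We now show by induction that, for every reached small node $v$,
$$|X_v|\ge\sigma(v)+1,\qquad |q(y)-q(y')|\le\varepsilon\,\sigma(v)\quad\text{for all }y,y'\in\mathcal Y_v.\tag{6}$$
If no member of $\mathcal H$ splits $v$, then $\mathcal Y_v$ contains only $\{v\}$, and $\sigma(v)=0$.

Otherwise both children $v',v''$ are reached, and $\mathcal Y_v$ contains every union of a member of $\mathcal Y_{v'}$ with a member of $\mathcal Y_{v''}$. Non-empty finite sets of integers satisfy $|X+Y|\ge|X|+|Y|-1$. These unions therefore have at least $\sigma(v')+\sigma(v'')+1$ different counts, all at least $2$. Their scores differ by at most $\varepsilon(\sigma(v')+\sigma(v''))$.

The only other possible member of $\mathcal Y_v$ is $\{v\}$, which is present exactly when $v$ is a switch. It contributes the new count $1$. By the first paragraph, its score is within $\varepsilon$ of the score of one of the unions. This proves (6), and the same sumset inequality gives (a).

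For (b), replace the parts of $z$ at the nodes $v\in U$, one at a time, by arbitrary members of $\mathcal Y_v$. By (6), every intermediate clustering scores at least $1-\varepsilon\sigma(U)>0$. If the count before a replacement lies in $A$, the count after it lies in $W$. Since the score is positive, that count lies in $A$ as well.

Finally, a division as in (c) would give $(x+X(U_1))+X(U_2)\subseteq A$, with both summands of cardinality at least $r+1$. This contradicts (5). ∎

#### 4.4.3 Switches inside a subtree

**Lemma 6.** *Every node $v$ satisfies $\sigma(v)\le32\,\pi_s(v)+3r$.*

*Proof.* Call a node $u$ *rich* if it is small and $\sigma(u)\ge r$. Within $\mathcal T_v$, let $P_1$ be the set of large nodes, and let $P_2$ be the set of ancestors of rich nodes.

Each of these sets is empty or is an $s$-skeleton at $v$. This is immediate for $P_1$. Suppose that a fork of $P_2$ had a small child $u$. Then $u$ would be rich, and the subtree of its sibling would contain a rich node $u'$. A member of $\mathcal H$ that reaches $u'$ also reaches $u$, contradicting Lemma 5(c).

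Let $\ell$ be the number of tips of $P_1$. Below each of them there is a downward path of at least $\log_2s$ further nodes. Adding these paths to $P_1$ creates no forks, so
$$\ell\log_2s\le\pi_s(v).\tag{7}$$
If $P_2$ has at least two tips, their anchors are disjoint, and the subtree of each anchor contains a tip of $P_1$. Thus $P_2$ has at most $\max(1,\ell)$ tips.

Put $P=P_1\cup P_2$. If $P$ is empty, then $\sigma(v)<r$ and we are done. Otherwise, $P$ is a union of at most $2\ell+1$ downward paths from $v$. Every switch in $\mathcal T_v\setminus P$ lies in the subtree of a node $u\notin P$ whose parent is in $P$. Such a node is small and has $\sigma(u)<r$.

Fix one of the paths. Let $U$ consist of those nodes $u\notin P$ that have their parent on this path and satisfy $\sigma(u)>0$. A member of $\mathcal H$ that reaches a deepest node of $U$ reaches all of $U$. If $\sigma(U)\ge3r$, collect nodes of $U$ until their total first becomes at least $r$. This total is below $2r$, so the remaining total exceeds $r$, contradicting Lemma 5(c). Hence $\sigma(U)<3r$.

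Summing over the paths and using (7),
$$\sigma(v)\le|P_1|+|P_2|+3r(2\ell+1)\le2\pi_s(v)+30\pi_s(v)+3r.\qquad∎$$

#### 4.4.4 Switches outside a subtree

**Lemma 7.** *Every reached node $v$ satisfies $\Sigma-\sigma(v)<\max\{|A|,\,3b_s(v)\}$.*

*Proof.* Write $b=b_s(v)$. Let $y_1,\dots,y_\tau$ be the switches among the proper ancestors of $v$, from top to bottom, and put $y_{\tau+1}=v$. Let $U_i$ be the set of small side nodes of $y_i$, and let $\lambda_i$ be the number of its large side nodes. Put $U=U_{\tau+1}$.

For $i\le\tau$, choose $z_i\in\mathcal H$ that selects $y_i$. Choose also $z_{\tau+1}\in\mathcal H$ that reaches $v$, and let $x\ge1$ be its number of clusters in $\mathcal T_v$. Each $z_i$ reaches all side nodes of $y_i$. Consider the integers
$$1+\lambda_i+\min X(U_i)\quad(1\le i\le\tau),\qquad\text{and the elements of}\quad x+\lambda_{\tau+1}+X(U).\tag{8}$$
Passing from $y_i$ to $y_{i+1}$ adds at least one side node, and each side node contributes at least one. The first $\tau$ integers are therefore strictly increasing and lie below the final set. By Lemma 5(a), there are at least $\tau+\sigma(U)+1$ distinct integers in (8).

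Now replace $\lambda_i$ by the actual number of clusters of $z_i$ in the subtrees of the large side nodes of $y_i$. This increases each integer by an amount between $0$ and $b$. By Lemma 5(b), the result lies in $A$.

If $b=0$, we obtain $\Sigma-\sigma(v)=\tau+\sigma(U)<|A|$. Otherwise $b\ge s$, and the integers in (8) lie in a window of length $s+b\le2b$. Thus $\tau+\sigma(U)<2b$. The remaining switches outside $\mathcal T_v$ lie in the subtrees of the large side nodes, which have fewer than $b$ internal nodes in total. ∎

#### 4.4.5 Completing the proof

By Lemma 4, there is a node with $\sigma(v)\ge M|A|/8$. Choose a deepest such node $v$. It is reached, and considering its children gives $\sigma(v)<M|A|/4+1$.

Since $|A|\ge s/2$ and $s$ is sufficiently large, Lemma 6 gives
$$32\,\pi_s(v)\ge\frac{Ms}{16}-3r\ge\frac{Ms}{32}.$$
If $M\ge2$, we also have
$$\Sigma-\sigma(v)>\frac34M|A|-2\ge\frac12M|A|\ge|A|.$$
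Lemma 7 then yields $b_s(v)\ge M|A|/6\ge Ms/12$. If $M=1$, the second condition in (2) holds automatically.

In either case, $v$ satisfies (2) with $\lfloor s/1024\rfloor$ in place of $s$. Taking $s=\lfloor\omega_M/3\rfloor$ shows that either $\omega_M$ is bounded by an absolute constant or $\omega_M<3072(\beta_M+1)$. This completes the proof of Theorem 1. ∎

The obstruction does not depend on exact irrational values. Once the ranked clusterings in each row are fixed, the compatible qualities form a polyhedral cone, on which the table is a linear function. The realisable tables therefore form a finite union of polyhedral cones, which is closed. If the test table cannot be realised, neither can any sufficiently close table.

## 5 Stability and Excess of Mass

The upper bound applies to every additive measure, but the lower bound uses freely chosen qualities. We now show that the two standard measures are just as flexible, apart from an additive constant.

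A *dendrogram* of shape $\mathcal T$ assigns heights $\eta(v)$ that vanish at the leaves and increase strictly towards the root. The Stability of a non-root cluster is $n(v)\big(\eta(\mathrm{parent}(v))-\eta(v)\big)$ [2]. Excess of Mass is the analogous measure on the density scale $\lambda=1/\text{distance}$. It sums, over the observations of a cluster, the length of the interval of levels $\lambda$ during which they belong to it [3].

**Proposition 8.** *Let $q$ be arbitrary qualities on a binary tree $\mathcal T$. Each of the following can be chosen to reproduce, up to a common additive constant, the scores of all clusterings with at least two clusters:*

*(a) a dendrogram of shape $\mathcal T$, scored by Stability;*

*(b) a metric dataset of $2n$ observations whose condensed HDBSCAN\* tree is $\mathcal T$, scored by Excess of Mass.*

*Proof.* (a) Fix the height of the root at $H$. At every other internal node $v$, require the gain under Stability to equal the gain $w(v)$ under $q$:
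$$\sum_{u\text{ child of }v}n(u)\big(\eta(v)-\eta(u)\big)+n(v)\big(\eta(v)-\eta(\mathrm{parent}(v))\big)=w(v).$$
This is a discrete Poisson equation, with conductance $n(u)$ on the edge above $u$ and boundary values at the root and leaves. By the maximum principle, it has a unique solution, of the form $\eta_0+H\eta_1$. Here $\eta_1(v)$ is the probability that the associated random walk from $v$ hits the root before a leaf [13].

This probability is positive at internal nodes. A walk from a child must visit the parent before it can hit the root, and with positive probability it hits a leaf first. Hence $\eta_1$ decreases strictly down every edge. For large $H$, the solution is therefore a dendrogram. Since all non-root gains agree, (1) proves the claim.

(b) Add a large multiple of $n(v)$ to each $q(v)$. This makes all qualities positive and shifts all scores equally. Place two observations in each leaf. Define
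$$\lambda(v)=\lambda(\mathrm{parent}(v))+\frac{q(v)}{2n(v)},$$
where the first term is $0$ at the root. Give two distinct observations the distance $1/\lambda(v)$, where $v$ is the lowest node containing both. This is an ultrametric.

Run HDBSCAN* with minimum cluster size two and neighbourhoods of two observations, counting the observation itself. Each core distance is then the distance to the other observation in the same leaf, so mutual reachability distances equal the original distances. The condensed tree is $\mathcal T$. Cluster $v$ retains its $2n(v)$ observations from level $\lambda(\mathrm{parent}(v))$ to level $\lambda(v)$, so its Excess of Mass is $q(v)$. ∎

Conversely, a common additive constant $c$ can be absorbed by adding $cn(v)/n$ to each quality. If tables are prescribed up to such a constant, the longest free window for either measure therefore has length $\omega_M$ or $\omega_M-1$.

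## 6 Computational Complexity

For fixed $s$, condition (2) can be tested with two traversals. A leaf has $\pi_s(v)=1$. For an internal node with children $v',v''$,
$$\pi_s(v)=\begin{cases}1+\pi_s(v')+\pi_s(v'')&\text{if }v'\text{ and }v''\text{ are both large},\\[2pt]1+\max\{\pi_s(v'),\pi_s(v'')\}&\text{otherwise.}\end{cases}$$
The root has $b_s=0$. Each other node inherits the value of its parent, increased by the size of its sibling if that sibling is large.

Both traversals take $O(n)$ time. Since $\beta_M<2n/M$ and (2) is monotone in $s$, binary search finds $\beta_M$ in $O(n\log n)$ time.

## 7 Evaluation on Families of Trees

Theorem 1 reduces the question for any particular shape to an elementary calculation. We summarise the results here and give the calculations in Appendix A.

**Corollary 9.** *Every binary tree with $n$ leaves and height $h$ has $\omega_1=\Omega(\sqrt n)$ and $\omega_1=O(\sqrt{nh})$. The following estimates hold whenever the stated trees exist, uniformly for $1\le M\le n/2$.*

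| | Tree with $n$ leaves | Longest free window |
|---|---|---|
| (i) | Perfect tree | $\omega_M+1=\Theta\big(\sqrt{(n/M)\log(n/M)}\big)$ |
| (ii) | Caterpillar with each leaf replaced by a perfect tree of size $\sqrt n$ | $\omega_1=\Theta(\sqrt n)$ |
| (iii) | Perfect tree with each leaf replaced by a caterpillar of size $t$, where $\log_2n\le t\le n/2$ | $\omega_1=\Theta(\sqrt{nt})$ |
| (iv) | Caterpillar and perfect tree, each of size $n/2$, under a common root | $\omega_M+1=\Theta(n/M)$ |
| (v) | Perfect tree of size $n/2$, merged with $n/2$ singletons one at a time | $\omega_1=\Theta(n)$, $\ \omega_2=\Theta(\sqrt{n\log n})$ |

Families (ii) and (iii) attain the two general bounds. Family (ii) is much taller than the perfect tree, yet its longest free window is shorter by a factor of order $\sqrt{\log n}$.

Families (iv) and (v) show the effect of ranking. Both allow an arbitrary best-score curve on a linear number of counts. When the second-best scores must also be prescribed, (iv) retains a linear window, whereas (v) does no better in order of magnitude than a perfect tree.

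## 8 Conclusions

The shape of a binary hierarchy determines how many consecutive rows of its top-$M$ score table can be prescribed freely. Up to absolute constants, this number is the skeleton index $\beta_M$. Large clusters allow separate parts of the tree to control separate counts. Small clusters allow exchanges, which force sumsets into the set of high-scoring counts.

The result concerns what is possible over all qualities, and does not describe the tables of typical datasets. We have not optimised the constants. The analysis is also limited to binary trees without noise, where every split adds exactly one cluster. Non-binary trees have further arithmetic restrictions, since a ternary tree, for example, admits only odd counts.

Two questions seem particularly natural. Does $\omega_1/\sqrt{n\log n}$ converge for perfect trees? And how long can a window be if only the order of its best scores is prescribed?

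## Appendix A: Proof of Corollary 9

By Theorem 1, it suffices to estimate $\beta_M$. Note that $\pi_s(v)$ is greatest at the root.

**General lower bound.** Let $s=\lfloor\sqrt n\rfloor\ge2$. The large nodes are internal and form a skeleton, say with $\ell$ nodes. Splitting exactly these nodes gives $\ell+1$ small clusters. Hence $s^2\le n<(\ell+1)s$, so $\ell\ge s$ and $\beta_1\ge\lfloor\sqrt n\rfloor$.

**General upper bound.** Since anchors are disjoint, an $s$-skeleton has at most $\max(1,n/s)$ tips. It therefore has at most $(h+1)\max(1,n/s)$ nodes. As $h+1\le n$, this gives $\beta_1\le\sqrt{n(h+1)}$.

**Family (i).** Put $x=n/M\ge2$. For $s=2^j\le n$, the recursion in Section 6 gives
$$\pi_s(\mathrm{root})=\frac ns(j+2)-1.$$
No $s>n$ satisfies (2). Every power of two $s=2^j\le\beta_M$ therefore satisfies $s^2\le x(j+2)$, which gives $\beta_M=O(\sqrt{x\log x})$.

For $s=2^j\le n/2$, a child $v$ of the root has $\pi_s(v)\ge n(j+1)/(2s)$ and $b_s(v)=n/2$. Thus (2) holds if $s^2\le x(j+1)/2$ and $s\le x/2$. For $x\ge16$, both conditions hold for the largest power of two not exceeding $\frac12\sqrt{x\log_2x}$. For $2\le x<16$, both sides of the claimed estimate are $\Theta(1)$.

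**Family (ii).** Put $t=\sqrt n$. Every internal node has a child of size at most $t$. For $s>t$, every skeleton is therefore a path, with at most $t+\log_2t\le2t$ nodes. Hence $\beta_1\le2t$, which matches the general lower bound.

**Family (iii).** The height is less than $2t$, so $\beta_1=O(\sqrt{nt})$. Let $s=\lfloor\sqrt{nt/2}\rfloor$, so that $t\le s\le n/2$. The leaves can be partitioned into clusters of a common size $t2^j\in[s,2s)$. Each of these clusters has a downward path of at least $t$ nodes. These paths and their ancestors form an $s$-skeleton with at least $nt/(2s)\ge s$ nodes. Hence $\beta_1\ge s$.

**Family (iv).** For $s\le n/2$, the top $v$ of the caterpillar has $\pi_s(v)\ge n/2$ and $b_s(v)=n/2$. Therefore $\lfloor n/(2M)\rfloor\le\beta_M<2n/M$.

**Family (v).** A longest root-to-leaf path shows that $\beta_1\ge n/2$. For $M=2$ and $s\ge2$, condition (2) requires $v$ to have a large side node, so $v$ lies within the perfect subtree. There, $\pi_s(v)$ and $b_s(v)$ have the same values as in that subtree taken alone. The estimate for $\omega_2$ now follows from (i). ∎
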